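# A Defect Relation for Conditional Independence Testing with Gaussian Kernel Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional independence test of Scetbon, Meunier and Romano regresses a Gaussian kernel at a few locations, whereas the KCI test regresses the whole embedding. We ask whether the scalar regression functions are smoother. For every distribution, almost every location is as rough as the worst one. Up to null sets, the possible smoothness profiles across bandwidths are exactly the nonnegative plurisuperharmonic functions. When the tails are lighter than Gaussian, one location is as rough as the whole embedding at almost every bandwidth. The exceptional bandwidths obey a sharp defect relation: for a bounded scalar variable, the gain in smoothness, summed over all bandwidths, is at most the smoothness of the embedding. For light tails, and outside a borderline case, the finite-location statistic at almost every bandwidth has its oracle null limit if and only if the KCI statistic does.

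## 1 Introduction

A test of conditional independence for random vectors $X,Y,Z$ must decide between

$$H_0: X\perp Y\mid Z\qquad\text{and}\qquad H_1: X\not\perp Y\mid Z.$$

Kernel tests begin by regressing features of $\ddot X=(X,Z)$ and of $Y$ on $Z$, and their level depends on the quality of these regressions. The KCI test (Zhang et al., 2011) estimates the full conditional mean embedding (CME) $\mathbb E[k(\cdot,Y)\mid Z]$. Scetbon et al. (2022) only estimate $\mathbb E[k(t,Y)\mid Z]$ at a few random locations $t$, and they only assume that these scalar functions are smooth. It is natural to ask whether this assumption is really weaker. Can a good location, or a good bandwidth, give an easy regression when the embedding is hard to learn?

In this paper, we answer this question for Gaussian kernels. We show that the location almost never matters, so that each bandwidth $a$ has one smoothness exponent $\beta(a)$. We then determine which functions $a\mapsto\beta(a)$ can occur. For a scalar variable with $\mathbb E e^{c|Y|^q}<\infty$ and $q>2$, the exponent $\beta_*$ of the CME does not depend on the bandwidth, and

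$$\sum_{a>0}\big(\beta(a)-\beta_*\big)\le\frac{q}{q-2}\,\beta_*.$$

All the terms are nonnegative, and every way of spending this budget is realized by some distribution. In higher dimension, the sum is replaced by the degree of a polynomial vanishing at the exceptional bandwidths. Lastly, we prove the same constraints for the error of the test statistic. We also exhibit a null distribution on which the finite-location statistic is calibrated for all isotropic kernels while the KCI statistic diverges.

### 1.1 Related Work

Chwialkowski et al. (2015), Jitkrittum et al. (2017) and Scetbon et al. (2022) use analyticity to show that a nonzero witness function is nonzero at almost every location. That argument concerns power. We show that analyticity also spreads regression error to almost every location.

Fischer and Steinwart (2020) give learning rates for scalar regression under source conditions. Talwai et al. (2022) and Li et al. (2022) do so for the CME. Pogodin et al. (2024), He et al. (2025) and Bergen et al. (2026) control the level of kernel tests through the error of the CME. The reproducing property transfers such bounds from the embedding to each location. To our knowledge, no converse was available, and the dependence of the source exponent on the output bandwidth had not been determined.

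Our tools come from complex analysis. That growth orders in a holomorphic family are constant outside a pluripolar set is a classical principle (Kiselman, 1984; Lelong and Gruman, 1986). Proposition 3.1 and the first half of Theorem 3.2 are of this type. The second half adapts the approximation method of Demailly (1992). The passage from plurisubharmonic functions to polynomials is due to Bombieri (1970) and Waldschmidt (1977); see also Nivoche (2021). We borrow the term "defect relation" from Nevanlinna theory. What we add is a correspondence between extra smoothness and vanishing order in the bandwidth variable, together with distributions attaining the resulting bounds.

## 2 Background and Notations

We write $|\cdot|$ for the maximum norm, $\mathbb R_+=(0,\infty)$ and $\mathbb H=\{\zeta\in\mathbb C:\operatorname{Re}\zeta>0\}$. "Almost every" refers to Lebesgue measure, and "psh" means plurisubharmonic.

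Let $W\in\mathbb R^d$ be jointly distributed with $Z$, for instance $W=Y$ or $W=\ddot X$. For $a\in\mathbb R_+^d$, let

$$k_a(t,w)=\exp\Big(-\sum_i a_i(t_i-w_i)^2\Big),$$

with RKHS $H_a$. We call $a$ the bandwidth, with the convention $a_i=1/(2\sigma_i^2)$. The conditional mean at the location $t$ and the CME are

$$e_{a,t}=\mathbb E[k_a(t,W)\mid Z=\cdot],\qquad \mu_a=\mathbb E[k_a(\cdot,W)\mid Z=\cdot].$$

**Source exponents.** Let $k_{\mathcal Z}$ be a bounded measurable kernel with separable RKHS $H_{\mathcal Z}$, and let $L$ be its integral operator on $L^2(P_Z)$. Define

$$\beta(g)=\sup\{\beta\ge0: g\in\mathcal R(L^{\beta/2})\}\in[0,\infty],$$

where $\mathcal R$ denotes the range, $L^0=I$, and $L$ acts as $L\otimes I$ on $H_a$-valued functions. Put

$$\beta(a,t)=\beta(e_{a,t}),\qquad \beta(a)=\inf_t\beta(a,t).$$

The source condition of Scetbon et al. (2022, Assumption 3.5) says exactly that $\beta(a)>1$ for both $W=\ddot X$ and $W=Y$. The rates of Li et al. (2022) are governed by $\beta(\mu_a)$, and $\beta(\mu_a)\le\beta(a)$.

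**Rate exponents.** For a nonnegative sequence $x_n=O_P(1)$, let

$$\operatorname{ex}(x_n)=\sup\{\kappa\ge0:x_n=O_P(n^{-\kappa})\}.$$

**The circle model.** All our constructions use $Z=(\cos\theta,\sin\theta)$ with $\theta$ uniform, and $k_{\mathcal Z}=1+2\sum_{j\ge1}j^{-2}\cos j(\theta-\theta')$. Here $\mathcal R(L^{\beta/2})$ is the Sobolev space of order $\beta$.

## 3 Smoothness of the conditional means

In this section, we first study the location and then the bandwidth. We next describe the exceptional bandwidths, and we finish with the test statistic.

### 3.1 The Role of the Location

**Proposition 3.1.** *For every law of $(W,Z)$ and every $a\in\mathbb R_+^d$, we have $\beta(a,t)=\beta(a)$ for almost every $t$.*

The proof is given in Appendix A.2. If $t$ is drawn from a density, the event $\{\beta(a,t)>1\}$ therefore has probability zero or one. In the second case it holds at every location. Exceptional locations do exist: if $d=1$ and $|W|$ is independent of $Z$, then $e_{a,0}$ is constant however the sign of $W$ depends on $Z$.

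### 3.2 The Role of the Bandwidth

Call $v$ plurisuperharmonic if $-v$ is psh or $v\equiv\infty$.

**Theorem 3.2.** *For every law of $(W,Z)$, there is a plurisuperharmonic $v:\mathbb H^d\to[0,\infty]$ such that $\beta(a)=v(a)$ for almost every $a\in\mathbb R_+^d$. Conversely, every such $v$ arises from some law in the circle model.*

The proof is given in Appendix A.6. For example, $v(a)=\log|(a+1)/(a-1)|$ gives a law for which, up to a null set, the source condition holds on a bounded window of bandwidths and nowhere else. This freedom disappears for light tails.

**Assumption 3.3.** $\mathbb E e^{c|W|^2}<\infty$ for every $c>0$.

**Theorem 3.4.** *Under Assumption 3.3, $\beta_*:=\beta(\mu_a)$ does not depend on $a$. Moreover $\beta(a)\ge\beta_*$ for every $a$, with equality for almost every $a$.*

The proof is given in Appendix A.2. One scalar regression, at a random location and a random bandwidth, thus almost surely has the smoothness of the infinite-dimensional embedding. Section 4 shows that no single value of $c$ suffices in Assumption 3.3.

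### 3.3 The Defect Relation

To describe the remaining null set of bandwidths, we quantify the tails.

**Assumption 3.5.** Either $\mathbb E e^{c|W|^q}<\infty$ for some $c>0$ and $q>2$, and we set $\rho=q/(q-2)$; or $W$ is bounded, and we set $q=\infty$ and $\rho=1$.

Let $\operatorname{ord}_aQ$ be the vanishing order of a polynomial $Q$ at $a$. We say that a function $\omega\ge0$ on a subset of $\mathbb R^d$ has *degree at most $D$* if there are nonzero real polynomials $Q_m$ with

$$\limsup_{m\to\infty}\frac{\deg Q_m}{m}\le D,\qquad \liminf_{m\to\infty}\frac{\operatorname{ord}_aQ_m}{m}\ge\omega(a)\quad\text{for all }a.$$

For the indicator of a finite set, the least such $D$ is the Waldschmidt constant of that set.

**Theorem 3.6.**

*(i) Suppose that Assumption 3.5 holds and $\beta_*<\infty$. Then $a\mapsto\beta(a)-\beta_*$ has degree at most $\rho\beta_*$. In particular*

$$\beta_*\le\beta(a)\le(1+\rho)\beta_*\quad\text{for every }a.$$

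*Moreover, for each $\epsilon>0$, the set $\{a:\beta(a)\ge\beta_*+\epsilon\}$ lies in an algebraic hypersurface.*

*(ii) Let $q\in(2,\infty]$ and $\beta_0\in(0,\infty)$, and let $\omega$ have degree at most $\rho\beta_0$. Then some law in the circle model satisfies Assumption 3.5 with this $q$, and has $\beta_*=\beta_0$ and $\beta(a)\ge\beta_0+\omega(a)$ for every $a$.*

The two parts are proved in Appendices A.3 and A.5. For a scalar variable, the description is exact at every bandwidth.

**Corollary 3.7.** *Let $d=1$. Under the hypotheses of Theorem 3.6(i),*

$$\sum_{a>0}\big(\beta(a)-\beta_*\big)\le\rho\beta_*.$$

*Conversely, if $\omega\ge0$ and $\sum_{a>0}\omega(a)\le\rho\beta_0$, the law in Theorem 3.6(ii) can be chosen with $\beta(a)=\beta_0+\omega(a)$ for every $a>0$.*

For a scalar variable, then, at most countably many bandwidths give any gain. A random bandwidth without atoms, such as the median heuristic for a variable with a density, almost surely misses all of them. If $\beta_*<1$, the source condition holds for at most $\rho\beta_*/(1-\beta_*)$ bandwidths.

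When $d\ge2$, the isotropic bandwidths all lie in the hyperplane $a_1=a_2$. By Theorem 3.6(ii), they can all attain the maximal exponent $(1+\rho)\beta_*$ at once.

### 3.4 Calibration of the Test Statistic

We now take $W=(\ddot X,Y)$, so that $k_a=k_{\ddot{\mathcal X}}\otimes k_{\mathcal Y}$. Given $n$ i.i.d. observations, Scetbon et al. (2022) compute

$$\widetilde\Delta_n(t)=\frac1n\sum_{i=1}^n\big(k_{\ddot{\mathcal X}}(t^{(1)},\ddot x_i)-h^{(1)}(z_i)\big)\big(k_{\mathcal Y}(t^{(2)},y_i)-h^{(2)}(z_i)\big).$$

Here $h^{(1)},h^{(2)}$ are regularized least squares (RLS) fits of the two features, trained on the first $r\le n$ observations with parameter $\lambda$. The oracle $\Delta_n$ uses the true conditional means instead. We call $\sqrt n(\widetilde\Delta_n(t_j))_{j\le J}$ the finite-location statistic. We call $n\|\widetilde\Delta_n\|_{H_a}^2$ the KCI statistic; it is that of Zhang et al. (2011) without the initial centering.

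**Assumption 3.8.** The kernel and the parameter $\lambda$ of each regression do not depend on $(a,t)$. Either $r=n$, in which case they may depend on the data, or they are deterministic and $\sup_zk_{\mathcal Z}(z,z)/(r\lambda)$ is bounded in $n$.

No smoothness is assumed. Let $\kappa(a,t)=\operatorname{ex}(|\widetilde\Delta_n(t)-\Delta_n(t)|)$ and $\kappa(a)=\inf_t\kappa(a,t)$.

**Theorem 3.9.** *Suppose that $H_0$ and Assumption 3.8 hold.*

*(i) For every $a$, $\kappa(a,t)=\kappa(a)$ for almost every $t$. If $\kappa(a)>1/2$, the finite-location statistic has its oracle Gaussian limit for all locations. If $\kappa(a)<1/2$, it is unbounded in probability for almost all locations.*

*(ii) Under Assumption 3.3, $\kappa_*:=\operatorname{ex}(\|\widetilde\Delta_n-\Delta_n\|_{H_a})$ does not depend on $a$, and $\kappa(a)\ge\kappa_*$ with equality for almost every $a$. Hence, if $\kappa_*\ne1/2$, then for almost all bandwidths and locations the finite-location statistic has its oracle limit if and only if the KCI statistic does.*

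*(iii) Under Assumption 3.5, if $\kappa_*<\infty$, then $\kappa(\cdot)-\kappa_*$ has degree at most $\rho\kappa_*$.*

The proof is given in Appendix A.7. For bounded data with $\kappa_*<1/4$, part (iii) shows that the statistic fails at every bandwidth, for almost all locations.

**Remark 3.10.** Theorem 3.9 concerns the statistic before normalization by its empirical covariance. It covers the deterministic tuning analyzed by Scetbon et al. (2022), but not the location-by-location tuning of their experiments. It does not decide calibration when the exponent equals $1/2$.

## 4 Illustrations

This section has two goals: (i) to show that the tail assumption is sharp, and (ii) to show that exceptional bandwidths affect calibration. Both examples are analytical.

**Gaussian tails.** Let $d=1$, $\beta_0,\tau>0$, $n_m=2^m$ and $R_m=\sqrt{\tau\log n_m}$. In the construction of Appendix A.4, take $\nu_m=c_0n_m^{-\beta_0}(\delta_{R_m}-\delta_{2R_m})$ with $c_0>0$ small. Formula (5) gives

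$$\beta(\mu_a)=\beta_0,\qquad \beta(a,t)=\beta_0+\tau a\quad\text{for all }a,t.$$

Yet $\mathbb E e^{cW^2}<\infty$ whenever $c<\beta_0/(4\tau)$, and $\tau$ can be arbitrarily small.

**A null distribution separating the two tests.** The next result is proved in Appendix A.8.

**Proposition 4.1.** *In the circle model, take $r=n$ and $\lambda=n^{-2/3}$. There is a law with $X,Y\in\mathbb R^2$, satisfying $H_0$ and Assumption 3.5, with the following properties.*

*(i) For all isotropic Gaussian kernels on $X$, $Y$ and $Z$, the source condition of Scetbon et al. (2022) holds and $\kappa(a)\ge2/3$. The finite-location statistic thus has its oracle limit at all locations.*

*(ii) $\kappa_*\le2/7$. The KCI statistic is thus unbounded in probability at every bandwidth, and so is the finite-location statistic at almost all anisotropic bandwidths and locations.*

**Conclusion.** We determined how much smoothness is gained by evaluating a conditional mean embedding at a location. For light tails there is almost never a gain, and the exceptions share a finite budget whose exact size is set by the tails. In dimension two and higher, the isotropic kernels used in practice can all be exceptions.

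## References

- Bedford, E. and Taylor, B. A. (1982). A new capacity for plurisubharmonic functions. *Acta Math.* 149.
- Bergen, L., Sejdinovic, D. and Didelez, V. (2026). The generalised kernel covariance measure. arXiv:2604.03721.
- Bombieri, E. (1970). Algebraic values of meromorphic maps. *Invent. Math.* 10.
- Brudnyi, Yu. and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.
- Chwialkowski, K., Ramdas, A., Sejdinovic, D. and Gretton, A. (2015). Fast two-sample testing with analytic representations of probability measures. *NeurIPS*.
- Demailly, J.-P. (1992). Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.* 1.
- Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21.
- Genchev, T. (1986). Paley–Wiener type theorems for functions in Bergman spaces over tube domains. *J. Math. Anal. Appl.* 118.
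- He, Z., Pogodin, R., Li, Y., Deka, N., Gretton, A. and Sutherland, D. J. (2025). On the hardness of conditional independence testing in practice. *NeurIPS*.
- Hörmander, L. (1994). *Notions of Convexity*. Birkhäuser.
- Jitkrittum, W., Szabó, Z. and Gretton, A. (2017). An adaptive test of independence with analytic kernel embeddings. *ICML*.
- Kiselman, C. O. (1984). Croissance des fonctions plurisousharmoniques en dimension infinie. *Ann. Inst. Fourier* 34.
- Klimek, M. (1991). *Pluripotential Theory*. Oxford University Press.
- Lelong, P. and Gruman, L. (1986). *Entire Functions of Several Complex Variables*. Springer.
- Li, Z., Meunier, D., Mollenhauer, M. and Gretton, A. (2022). Optimal rates for regularized conditional mean embedding learning. *NeurIPS*.
- Nivoche, S. (2021). Transcendental versions in $\mathbb C^n$ of the Nagata conjecture. *Ann. Inst. Fourier* 71.
- Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. *Math. Z.* 195.
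- Pogodin, R., Schrab, A., Li, Y., Sutherland, D. J. and Gretton, A. (2024). Practical kernel tests of conditional independence. arXiv:2402.13196.
- Scetbon, M., Meunier, L. and Romano, Y. (2022). An asymptotic test for conditional independence using analytic kernel embeddings. *ICML*. arXiv:2110.14868.
- Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory* 52.
- Talwai, P., Shameli, A. and Simchi-Levi, D. (2022). Sobolev norm learning rates for conditional mean embeddings. *AISTATS*.
- Waldschmidt, M. (1977). Propriétés arithmétiques de fonctions de plusieurs variables II. *Lecture Notes in Math.* 578.
- Zhang, K., Peters, J., Janzing, D. and Schölkopf, B. (2011). Kernel-based conditional independence test and application in causal discovery. *UAI*.
- Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation* 15.

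# Supplementary Material

## A Proofs

Let $E$ be a separable complex Hilbert space. For an $E$-valued map $G$, put $M(G;\zeta,R)=\sup_{|\zeta'-\zeta|\le R}\|G(\zeta')\|$. We use the following classical results.

**(T1)** If $S\subset[-R,R]^d$ has measure at least $s_0>0$ and $p$ is an $E$-valued polynomial of degree at most $l$, then $M(p;0,R)\le A^l\sup_S\|p\|$, where $A=A(d,R,s_0)\ge1$. This follows from the Remez inequality of Brudnyi and Ganzburg (1973) on the real cube and Bernstein's growth inequality in each variable, both applied to scalar projections of $p$.

**(T2)** Let $u_n$ be psh and locally uniformly bounded above on a domain of $\mathbb C^m$, and let $U=\limsup u_n$ (Bedford and Taylor, 1982; Klimek, 1991; Hörmander, 1994).

- Either $u_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a psh function.
- The upper semicontinuous regularization $U^*$ is psh or identically $-\infty$. It equals $U$ outside a pluripolar set, and hence at almost every real point.
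- If $\zeta_n\to\zeta$, then $\limsup u_n(\zeta_n)\le U^*(\zeta)$ (Hartogs' lemma).

**(T3)** If $V\not\equiv-\infty$ is psh on $\mathbb C^d$, some entire $Q\not\equiv0$ satisfies $\int|Q|^2e^{-V}(1+|\zeta|^2)^{-3d}<\infty$ (Bombieri, 1970).

**(T4)** If $V$ is psh on $\mathbb H^d$ and $V(\zeta)>-\infty$, some holomorphic $G$ satisfies $\int|G|^2e^{-V}\le1$ and $|G(\zeta)|^2\ge c(\zeta)e^{V(\zeta)}$, where $c(\zeta)>0$ does not depend on $V$. This is the theorem of Ohsawa and Takegoshi (1987) on the polydisc, transported by the Cayley map and its Jacobian.

**(T5)** If $G$ is holomorphic on $\mathbb H^d$ and $\int|G|^2\le1$, then $G(a)=\int_{\mathbb R_+^d}e^{-a\cdot x}\psi(x)\,dx$ with $\int|\psi|^2/\prod_ix_i\le1$ (Genchev, 1986).

### A.1 Admissible Sequences

Let $\phi_{a,b}(w)=\exp\sum_i(b_iw_i-a_iw_i^2)$. Then $k_a(t,\cdot)$ is a positive multiple of $\phi_{a,2at}$, where $at$ is the coordinatewise product.

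Fix a probability measure $\pi$ on $\mathbb R^d$. Let $\mathcal D=\mathbb C^d$ if $\pi$ satisfies Assumption 3.3, and $\mathcal D=\mathbb H^d$ otherwise. The map $(a,b)\mapsto\phi_{a,b}\in L^2(\pi)$ is holomorphic on $\mathcal D\times\mathbb C^d$. We call a sequence of random holomorphic maps $F_n:\mathcal D\times\mathbb C^d\to E$ *admissible* if

$$\partial_{a_i}F_n=-\partial_{b_i}^2F_n\quad(1\le i\le d),\qquad \mathbb E\|F_n(a,b)\|\le C\|\phi_{a,b}\|_{L^2(\pi)}.\tag{1}$$

For a solution $F$ of these differential equations, define

$$\ell_a(F)=M(F(a,\cdot);0,1),\qquad \|F\|_a^2=\sum_{\gamma\in\mathbb N^d}\frac{(2a)^\gamma}{\gamma!}\|\partial_b^\gamma F(a,0)\|^2,$$

$$f(a)=\big(\partial_b^\varepsilon F(a,0)\big)_{\varepsilon\in\{0,1\}^d}\in E^{2^d}.$$

Cauchy's inequality gives $\|f(a)\|\le2^{d/2}\ell_a(F)$. For a random entire $G$ of $d$ variables, Cauchy's formula gives $\mathbb EM(G;0,R)\le2^d\sup_{|\zeta|\le2R}\mathbb E\|G(\zeta)\|$. Hence $M(F_n(a,\cdot);0,R)=O_P(1)$ for each $R$. When $\mathcal D=\mathbb C^d$, we also get

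$$\mathbb EM(f_n;0,R)\le C\sup_{|a|\le2R,\,|b|\le2}\|\phi_{a,b}\|_{L^2(\pi)}.\tag{2}$$

For any admissible sequence, we use the notation

$$\kappa(a,t)=\operatorname{ex}(\|F_n(a,2at)\|),\qquad\kappa(a)=\operatorname{ex}(\ell_a(F_n)),\qquad\kappa_*=\operatorname{ex}(M(f_n;0,1)).$$

The last quantity requires $\mathcal D=\mathbb C^d$, and in that case $\kappa(a)$ is defined for all $a\in\mathbb R^d$.

**The source sequence.** Let $\Pi_n$ be the spectral projection of $L$ on $[0,n^{-2}]$. If $g=L^{\beta/2}g'$, then $\|\Pi_ng\|\le n^{-\beta}\|g'\|$. Conversely, suppose that $\|\Pi_ng\|=O(n^{-\kappa})$ and $0<\beta<\kappa$. Then $g\perp\ker L$ and $\sum_j4^{j\beta}\|\Pi_{2^j}g\|^2<\infty$, so $g\in\mathcal R(L^{\beta/2})$. Thus $\beta(g)=\operatorname{ex}(\|\Pi_ng\|)$.

The deterministic sequence

$$F_n(a,b)=\Pi_n\,\mathbb E[\phi_{a,b}(W)\mid Z=\cdot]\tag{3}$$

is admissible for $\pi=P_W$, and it has $\kappa(a,t)=\beta(a,t)$. The functions $((2a)^\gamma/\gamma!)^{1/2}w^\gamma\phi_{a,0}(w)$ form an orthonormal basis of $H_a$ (Steinwart et al., 2006). Therefore $\|F_n\|_a=\|\Pi_n\mu_a\|$ and $\operatorname{ex}(\|F_n\|_a)=\beta(\mu_a)$.

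### A.2 Proof of Proposition 3.1 and Theorem 3.4

**Lemma A.1.** *Let $G_n:\mathbb C^d\to E$ be random entire maps with $M(G_n;0,R)=O_P(1)$ for every $R$. Then $\kappa_0=\operatorname{ex}(M(G_n;x,R))$ does not depend on $x\in\mathbb R^d$ or $R>0$. Moreover $\operatorname{ex}(\|G_n(x)\|)\ge\kappa_0$ for all $x\in\mathbb R^d$, with equality almost everywhere.*

*Proof.* Let $\kappa>0$, and let $S\subset[-R,R]^d$ have positive measure. Suppose that $P(\|G_n(x)\|>n^{-\kappa})\to0$ for each $x\in S$. We claim that $\operatorname{ex}(M(G_n;0,R))\ge\kappa$.

By Fubini's theorem and Markov's inequality, with probability tending to one, $\|G_n\|\le n^{-\kappa}$ on at least half of $S$. Fix $\eta>0$, and put $l=\lceil\eta\log n\rceil$ and $s=\max(2,e^{\kappa/\eta})$. On $\{|\zeta|\le R\}$, the Taylor polynomial of $G_n$ of degree $l$ has error at most

$$\tau_n=s^{-l}M(G_n;0,sR)=O_P(n^{-\kappa}).$$

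By (T1), on the above event,

$$M(G_n;0,R)\le A^l(n^{-\kappa}+\tau_n)+\tau_n=O_P(n^{-\kappa+\eta\log A}).$$

Since $A$ does not depend on $\eta$, the claim follows.

Applying the claim to real cubes $S$ and all large $R$ proves the first assertion. The inequality is then immediate. If it were strict on a set of positive measure, the hypothesis of the claim would hold for some rational $\kappa>\kappa_0$ and some bounded $S$, a contradiction. ∎

The next lemma is the key correspondence. Smallness over a fixed range of locations forces smallness of $f$ on a shrinking neighborhood of the bandwidth. The RKHS norm corresponds to a neighborhood of fixed size.

**Lemma A.2.** *Let $F$ be holomorphic and solve the differential equations in (1).*

*(i) $\ell_a(F)\le2^de^{d/R}M(f;a,R)$ whenever this closed polydisc lies in $\mathcal D$.*

*(ii) If $\mathcal D=\mathbb C^d$ and $T\ge2$, then $M(f;a,1/T)\le4^d\big[\ell_a(F)+(2/T)^{T/12}M(f;a,1)\big]$.*

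*(iii) If $\mathcal D=\mathbb C^d$ and $a\in\mathbb R_+^d$, there is $B=B(a)\ge1$ with*

$$(4^dB)^{-1}M(f;a,1/(2B))\le\|F\|_a\le4^dB\,M(f;a,2B).$$

*Proof.* Let $c_{\varepsilon,\alpha}$ be the Taylor coefficients at $a$ of the component $f_\varepsilon$, and write $j=\sum_i\alpha_i$. The differential equations and an elementary induction give, respectively,

$$\partial_b^{2\alpha+\varepsilon}F(a,0)=(-1)^j\alpha!\,c_{\varepsilon,\alpha},\qquad \alpha!^2\le(2\alpha+\varepsilon)!\le6^j\alpha!^2.$$

(i) Expanding in $b$ gives $\ell_a(F)\le\sum\|c_{\varepsilon,\alpha}\|/\alpha!$. Now use $\|c_{\varepsilon,\alpha}\|\le R^{-j}M(f;a,R)$.

(ii) Cauchy's inequality in $b$ gives $\|c_{\varepsilon,\alpha}\|\le(6j)^j\ell_a(F)$. So $T^{-j}\|c_{\varepsilon,\alpha}\|\le2^{-j}\ell_a(F)$ when $j\le T/12$. For larger $j$, we have $T^{-j}\|c_{\varepsilon,\alpha}\|\le2^{-j}(2/T)^{T/12}M(f;a,1)$. Finally, $\sum_{\varepsilon,\alpha}2^{-j}=4^d$.

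(iii) The quantity $\|F\|_a$ is the $\ell^2$ norm of the numbers $\|c_{\varepsilon,\alpha}\|$ multiplied by weights in $[B^{-j-1},B^{j+1}]$, for a suitable $B$. The bound $\|c_{\varepsilon,\alpha}\|\le B^{j+1}\|F\|_a$ gives the first inequality. The bound $\|c_{\varepsilon,\alpha}\|\le(2B)^{-j}M(f;a,2B)$ gives the second. ∎

**Proposition A.3.** *Let $(F_n)$ be admissible.*

*(a) For every $a\in\mathbb R_+^d$, $\kappa(a,t)\ge\kappa(a)$ for all $t$, with equality for almost every $t$.*

*(b) If $\pi$ satisfies Assumption 3.3, then $\operatorname{ex}(\|F_n\|_a)=\kappa_*$ for all $a\in\mathbb R_+^d$. Also $\kappa(a)\ge\kappa_*$ for all $a\in\mathbb R^d$, with equality almost everywhere.*

*Proof.* For (a), apply Lemma A.1 to $F_n(a,\cdot)$. For (b), apply it to $f_n$, which (2) allows. Lemma A.2(iii) then gives $\operatorname{ex}(\|F_n\|_a)=\kappa_*$, and Lemma A.2(i) gives $\kappa(a)\ge\kappa_*$. Lastly, $\kappa(a)\le\operatorname{ex}(\|f_n(a)\|)$, and the right side equals $\kappa_*$ almost everywhere. ∎

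For the sequence (3), this gives $\kappa(a)=\beta(a)$ and $\kappa_*=\beta_*$. Proposition 3.1 and Theorem 3.4 follow.

### A.3 Proof of Theorem 3.6(i)

**Proposition A.4.** *Let $(F_n)$ be admissible, let $\pi$ satisfy Assumption 3.5, and suppose $\kappa_*<\infty$. For every integer $m\ge1$, there is a nonzero real polynomial $Q$ with*

$$\deg Q\le m\rho\kappa_*+2d,\qquad \operatorname{ord}_aQ\ge m(\kappa(a)-\kappa_*)-d\quad\text{for all }a\in\mathbb R^d.\tag{4}$$

Theorem 3.6(i) follows by applying this to (3). The upper bound on $\beta(a)$ uses $\operatorname{ord}_aQ\le\deg Q$, and the hypersurface is $\{Q=0\}$ for any $m>d/\epsilon$.

*Proof.* **Step 1: a scalar function.** Fix finitely many points $a^j$ with $\kappa(a^j)>\kappa_*$, and numbers $\kappa_*<\kappa<\kappa_j<\kappa(a^j)$. Put $T=\log n$ and $N=T/\log T$.

Young's inequality with the conjugate exponents $q/2$ and $\rho$ gives $\log\|\phi_{a,b}\|_{L^2(\pi)}\le C(1+|a|^\rho)$ for $|b|\le2$. When $q=\infty$, this bound is immediate. By (2), Markov's inequality and Lemma A.2(ii), with probability tending to one,

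$$M(f_n;0,N^{1/\rho})\le e^{CN},\qquad M(f_n;a^j,1/T)\le n^{-\kappa_j}\quad\text{for all }j.$$

Since $\kappa>\kappa_*$, the probability that $M(f_n;0,1)\ge n^{-\kappa}$ does not tend to zero. So, for infinitely many $n$, some outcome satisfies all these inequalities. We restrict to these $n$. Projecting $f_n$ on a suitable vector of norm at most one gives a scalar entire function $g_n$ that satisfies the two upper bounds and has $M(g_n;0,1)=n^{-\kappa}$.

**Step 2: a psh limit.** Let $u_n=(\log|g_n|+\kappa T)/N$. Then

$$\max_{|a|\le1}u_n=0,\qquad\max_{|a|\le N^{1/\rho}}u_n\le C+\kappa\log T,\qquad\max_{|a-a^j|\le1/T}u_n\le-(\kappa_j-\kappa)\log T.$$

By Hadamard's three circles theorem, the maximum of $u_n$ on a polydisc is convex in the logarithm of the radius. Since $\log N\sim\log T$, the first two bounds give

$$u_n(a)\le(\rho\kappa+o(1))\log^+|a|\qquad\text{for }|a|\le N^{1/\rho}.$$

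In particular, $u_n\le C'$ on each polydisc $\{|a-a^j|\le1\}$, for some $C'\ge0$. Convexity and the third bound then give

$$u_n(a)\le C'+(\kappa_j-\kappa)\log|a-a^j|\qquad\text{for }1/T\le|a-a^j|\le1.$$

As $\max_{|a|\le1}u_n=0$, (T2) provides a subsequential limit $u\not\equiv-\infty$. Almost everywhere, it satisfies $u\le\rho\kappa\log^+|a|$ on $\mathbb C^d$, and $u\le C'+(\kappa_j-\kappa)\log|a-a^j|$ near $a^j$.

**Step 3: a polynomial.** Apply (T3) with $V=2mu$. The resulting entire function $Q$ satisfies

$$\int_{|a|\ge1}|Q|^2|a|^{-2m\rho\kappa-6d}<\infty,\qquad\int_{|a-a^j|\le1}|Q|^2|a-a^j|^{-2m(\kappa_j-\kappa)}<\infty.$$

The homogeneous parts of $Q$ about $0$, respectively about $a^j$, are orthogonal in these integrals. The first integral therefore forces $Q$ to be a polynomial with $\deg Q<m\rho\kappa+2d$. The second forces $\operatorname{ord}_{a^j}Q>m(\kappa_j-\kappa)-d$.

The points $a^j$ are real, so we can make $Q$ real by taking the real or the imaginary parts of its coefficients. An order cannot exceed the degree, so each $\kappa(a^j)$ is finite. Degrees and orders are integers. Taking $\kappa$ close enough to $\kappa_*$, and $\kappa_j$ close enough to $\kappa(a^j)$, thus gives (4) at the points $a^j$.

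**Step 4: all points at once.** For a finite set $S\subset\mathbb R^d$, consider the real polynomials satisfying (4) at the points of $S$. They form a finite-dimensional space, which is nonzero by Step 3. Choose $S$ to minimize its dimension. Adding a point to $S$ cannot shrink this space, so its elements satisfy (4) everywhere. ∎

### A.4 A Family of Distributions

Let $n_m$ be integers with $n_1\ge2$ and $n_{m+1}\ge2n_m$. Let $\nu_m$ be real signed measures of mass zero with $\sum_m\|\nu_m\|_{TV}\le1$. In the circle model, define

$$P(dw\mid\theta)=\pi(dw)+\sum_m\cos(n_m\theta)\,\nu_m(dw),\qquad\pi=\sum_m|\nu_m|+\Big(1-\sum_m\|\nu_m\|_{TV}\Big)\delta_0.$$

This is a probability kernel, and $P_W=\pi$.

Put $F^m(a,b)=\int\phi_{a,b}\,d\nu_m$. For $n\ge2$, the sequence (3) is $F_n=\sum_{n_m\ge n}\cos(n_m\theta)F^m$. Let $p(F)$ be any of the seminorms $\|F(a,b)\|$, $\ell_a(F)$, $\|F\|_a$ or, when $\mathcal D=\mathbb C^d$, $M(f;0,1)$. By orthogonality, $p(F_{n_m})\ge p(F^m)/\sqrt2$. We also have $p(F_n)\le\sum_{n_m\ge n}p(F^m)$. Since $(n_m)$ grows at least geometrically,

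$$\operatorname{ex}(p(F_n))=\liminf_{m\to\infty}\frac{-\log p(F^m)}{\log n_m}.\tag{5}$$

We define the *lift* of a signed measure on $[0,\infty)^d$ as the average of its $2^d$ images under $x\mapsto(\pm\sqrt{x_i})_i$. If the measure has Laplace transform $g$, its lift has mass $g(0)$ and, by symmetry, $f=(g,0,\dots,0)$.

### A.5 Proof of Theorem 3.6(ii) and Corollary 3.7

We allow $\omega$ to be defined on all of $\mathbb R^d$. Let $Q_m$ be as in the definition of the degree. Put $D_m=\max(\deg Q_m,\lceil m\rho\beta_0\rceil)$, so that $D_m/m\to\rho\beta_0$.

Fix $m$. For an integer $s\ge m$ to be chosen, let

$$N=sD_m+1,\qquad\eta=N^{-1/\rho},\qquad n_m=s^{ms}.$$

Let $\mathsf B$ be the $N$-fold convolution of the uniform law on $[0,\eta]^d$. Let $\nu_m$ be the lift of $e^{-As}\eta^N\,\partial_1Q_m(\partial)^s\,\mathsf B$, whose Laplace transform is

$$g_m(a)=e^{-As}\eta^Na_1\,Q_m(a)^s\prod_i\Big(\frac{1-e^{-\eta a_i}}{\eta a_i}\Big)^N.$$

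The factor $a_1$ makes the mass zero.

**Tails.** A derivative of $\mathsf B$ of order at most $N$ is a measure of total variation at most $(2/\eta)^N$, because each differentiation can be placed on its own factor. So $\|\nu_m\|_{TV}\le e^{-As}2^N\|Q_m\|_1^s$, where $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. Choose $A$, depending on $m$ but not on $s$, so that $e^N\|\nu_m\|_{TV}\le e^{-s}$. Then $\sum_m\|\nu_m\|_{TV}\le1$.

On the support of $\nu_m$ we have $|w|^2\le N\eta=N^{2/q}$. Thus $\int e^{|w|^q}d\pi<\infty$ if $q<\infty$, and $\pi$ is supported in the unit cube if $q=\infty$.

**Exponents.** Let $s\to\infty$ with $m$ fixed. We have $\log\eta^N=-(D_m/\rho)\,s\log s+O(s)$. The product over $i$ has modulus $e^{O(s)}$ uniformly on compact sets. Hence

$$\log M(g_m;0,1)=-(D_m/\rho)\,s\log s+O(s).$$

Taylor's formula gives $M(Q_m;a,1/s)\le C_ms^{-\operatorname{ord}_aQ_m}$ for $|a|\le m$. By Lemma A.2(i) with $R=1/s$, uniformly over such $a$,

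$$\log\ell_a(F^m)\le-\big(D_m/\rho+\operatorname{ord}_aQ_m\big)\,s\log s+O(s).$$

Choose $s$ so large that both $O(s)$ terms are at most $s\log s$ in absolute value, and that the growth condition on $n_m$ holds. Since $\log n_m=ms\log s$, formula (5) gives $\kappa_*=\beta_0$ and $\kappa(a)\ge\beta_0+\omega(a)$ for every $a\in\mathbb R^d$. This proves Theorem 3.6(ii). ∎

Now let $d=1$. The vanishing orders of a polynomial sum to at most its degree, which gives the inequality in Corollary 3.7.

For the converse, extend $\omega$ by $\omega(-1)=\rho\beta_0-\sum_{a>0}\omega(a)$, and by zero elsewhere. Apply the construction to $Q_m(x)=\prod_a(x-a)^{\lfloor m\omega(a)\rfloor}$. We get $\kappa(a)-\beta_0\ge\omega(a)$ on $\mathbb R$. On the other hand, Proposition A.4 gives

$$\sum_{a\in\mathbb R}(\kappa(a)-\beta_0)\le\rho\beta_0=\sum_{a\in\mathbb R}\omega(a).$$

So equality holds at every point. ∎

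### A.6 Proof of Theorem 3.2

**Necessity.** For the sequence (3), let $U_n=\log\|F_n\|/\log n$ on $\mathbb H^d\times\mathbb C^d$. Each $U_n$ is psh or identically $-\infty$. By (1), the sequence is locally uniformly bounded above, and $U=\limsup U_n\le0$. Moreover $U(a,2at)=-\beta(a,t)$.

A psh function bounded above on $\mathbb C^d$ is constant, so $U^*(a,b)=U^*(a,0)$. By (T2), Fubini's theorem and Proposition 3.1,

$$\beta(a)=-U^*(a,0)\quad\text{for almost every }a\in\mathbb R_+^d.\tag{6}$$

**Sufficiency.** If $v\equiv\infty$, take $W$ independent of $Z$. Otherwise let $u(a)=-(v(a)+v(\bar a))/2$. This function is psh, nonpositive, invariant under conjugation, and equal to $-v$ at real points.

Choose points $\zeta_m$, each repeated infinitely often, such that the pairs $(\zeta_m,u(\zeta_m))$ are dense in the graph of $u$ over $\{u>-\infty\}$. Choose $n_m$ as in Appendix A.4, so large that $T=T_m=\log n_m\ge2^{m+1}$ and $\zeta_m-\mathbf 1/T\in\mathbb H^d$, where $\mathbf 1=(1,\dots,1)$.

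By (T4), there is a holomorphic $G_m$ with

$$\int|G_m|^2e^{-2Tu}\le1,\qquad|G_m(\zeta_m)|\ge c'(\zeta_m)e^{Tu(\zeta_m)}.$$

The function $G_m^\#(a)=\overline{G_m(\bar a)}$ obeys the same integral bound. Replacing $G_m$ by $(G_m+G_m^\#)/2$ or $(G_m-G_m^\#)/(2i)$, and halving $c'$, we may assume that $G_m=G_m^\#$. Since $u\le0$, (T5) represents $G_m$ as the Laplace transform of a real function $\psi$. By Cauchy–Schwarz, $\int|\psi|e^{-\mathbf 1\cdot x/T}dx\le T^d$.

Let $\nu_m$ be the lift of

$$T^{-d-1}\psi(x)e^{-\mathbf 1\cdot x/T}dx-c_m\delta_{T^2\mathbf 1},$$

where $c_m$ makes the mass zero. Then $\|\nu_m\|_{TV}\le2/T\le2^{-m}$, and the Laplace transform is

$$g_m(a)=T^{-d-1}G_m(a+\mathbf 1/T)-c_me^{-T^2\mathbf 1\cdot a}.$$

On compact subsets of $\mathbb H^d$, the last term is smaller than every power of $1/n_m$.

Fix $a\in\mathbb R_+^d$ and a small $R>0$. For large $m$, the sub-mean inequality for $|G_m|^2$ gives

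$$M(g_m;a,R)\le C_R\exp\Big(T\sup_{|a'-a|\le3R}u(a')\Big).$$

By Lemma A.2(i) and (5), $\beta(a)\ge-\sup_{|a'-a|\le3R}u(a')$. Letting $R\to0$ gives $\beta(a)\ge v(a)$.

For the reverse inequality, fix a value $\zeta$ of the sequence $(\zeta_m)$. Along the indices with $\zeta_m=\zeta$, the bound $\|F_{n_m}(a,0)\|\ge|g_m(a)|/\sqrt2$ gives

$$U_{n_m}(\zeta-\mathbf 1/T_m,0)\ge u(\zeta)-o(1).$$

Hartogs' lemma yields $U^*(\zeta,0)\ge u(\zeta)$. By upper semicontinuity and density in the graph, $U^*(\cdot,0)\ge u$ everywhere. So (6) gives $\beta\le v$ almost everywhere. ∎

### A.7 Proof of Theorem 3.9

Factor $\phi_{a,b}=\phi^{(1)}\otimes\phi^{(2)}$ according to $(\ddot X,Y)$. Let $F_n(a,b)$ be $\widetilde\Delta_n-\Delta_n$ computed with the features $\phi^{(1)},\phi^{(2)}$. By Assumption 3.8, each residual is a linear function of its feature, with coefficients independent of $(a,b)$. So $F_n$ is the integral of $\phi_{a,b}$ against a random finite signed measure, built from the data points and the conditional laws at the $z_i$. Under Assumption 3.3, these conditional laws almost surely satisfy the same assumption. Hence $F_n$ is almost surely holomorphic on $\mathcal D\times\mathbb C^d$ and solves the equations in (1).

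Consider one regression, with responses $\phi_i$ and fit $h$. We claim that

$$\mathbb E\,\frac1n\sum_{i=1}^n|\phi_i-h(z_i)|^2\le C\,\mathbb E|\phi_1|^2.\tag{7}$$

On the training points, the residual vector is $\mathbf R\phi$, where $\mathbf R=r\lambda(\mathbf K+r\lambda I)^{-1}$ is a contraction and $\mathbf K$ is the Gram matrix. This proves (7) when $r=n$.

For a new point, we use the leave-one-out argument of Zhang (2003). Form $\mathbf R$ on $r+1$ points with the same ridge $r\lambda$. The $i$-th leave-one-out residual is $(\mathbf R\phi)_i/\mathbf R_{ii}$, and $\mathbf R_{ii}\ge r\lambda/(\mathbf K_{ii}+r\lambda)$. By exchangeability, its second moment is at most $(1+\sup_zk_{\mathcal Z}(z,z)/(r\lambda))^2\,\mathbb E|\phi_1|^2$. This proves (7) in the remaining case.

The oracle residuals also satisfy (7). By Cauchy–Schwarz, $(F_n)$ is admissible for $\pi=P_{\ddot X}\otimes P_Y$, which inherits Assumption 3.3 or 3.5 from $W$. Moreover $\|F_n\|_a=\|\widetilde\Delta_n-\Delta_n\|_{H_a}$. Propositions A.3 and A.4 now give all the claims about exponents.

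Under $H_0$, $\sqrt n\Delta_n$ converges in law in $H_a$ by the central limit theorem in Hilbert space. A remainder with exponent above $1/2$ is $o_P(n^{-1/2})$ and leaves the limit unchanged. A remainder with exponent below $1/2$ is not $O_P(n^{-1/2})$, so the corresponding statistic is unbounded in probability. ∎

### A.8 Proof of Proposition 4.1

Apply Appendix A.5 with $d=2$, $q=7/3$, $\beta_0=1/7$ and $Q_m=(a_1-a_2)^m$. Then $\rho=7$, and the source exponent is at least $8/7$ at every isotropic bandwidth. Let $X$ and $Y$ be conditionally independent given $Z$, each with this conditional law. Put $\mathbf R=n\lambda(\mathbf K+n\lambda I)^{-1}$.

**(i)** Multiplication by the Gaussian factor in $z$ preserves Sobolev spaces on the circle. So both regression functions $e,e'$ have source exponent at least $8/7$, and they lie in $H_{\mathcal Z}$.

Write the two response vectors as $e+\xi$ and $e'+\xi'$. Given the $z_i$, the entries of $\xi$ and $\xi'$ are independent and centered, with variance at most one. We have

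$$n(\widetilde\Delta_n-\Delta_n)(t)=e^\top\mathbf R^2e'+e^\top\mathbf R^2\xi'+\xi^\top\mathbf R^2e'-\xi^\top(I-\mathbf R^2)\xi'.$$

Comparing the noiseless RLS objective at its minimizer and at $e$ gives $\|\mathbf Re\|^2\le n\lambda\|e\|^2_{H_{\mathcal Z}}$, and likewise for $e'$. So the first term is $O(n^{1/3})$, and the next two have conditional variance $O(n^{1/3})$. The last term has conditional second moment at most

$$\operatorname{Tr}\big[(I-\mathbf R^2)^2\big]\le2\operatorname{Tr}(I-\mathbf R)\le2\operatorname{Tr}\mathbf K/(n\lambda)=O(n^{2/3}).$$

Hence $(\widetilde\Delta_n-\Delta_n)(t)=O_P(n^{-2/3})$.

**(ii)** Use one isotropic bandwidth for all three variables. Let $g$ be the unit vector of the Gaussian RKHS on $\mathbb R^2$ that maximizes $c_m=\int g\,d\nu_m$. By (5) and Theorem 3.4, $c_m=n_m^{-1/7+o(1)}$ along a subsequence. We take $n=n_m$ along this subsequence.

The function $g(x)k(0,z)g(y)$ has unit norm in $H_a$, and $k(0,\cdot)$ equals a constant $c>0$ on the circle. Let $e=\mathbb E[g(X)\mid Z=\cdot]$, and let $\xi,\xi'$ be the corresponding noise vectors. Since $|g|\le1$ and $\mathbf R$ is a contraction,

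$$\|\widetilde\Delta_n\|_{H_a}\ge\frac cn(e+\xi)^\top\mathbf R^2(e+\xi')=\frac cn\|\mathbf Re\|^2+O_P(n^{-1/2}).$$

Let $h$ be the RLS fit to the noiseless values $e(z_i)$. Comparing the objective at $h$ and at $0$ gives $\|h\|_{H_{\mathcal Z}}\le\lambda^{-1/2}=n^{1/3}$. Put $\chi=\cos(n\theta)$. The element $n^{-1}\sum_i\chi(z_i)k_{\mathcal Z}(z_i,\cdot)$ of $H_{\mathcal Z}$ has a mean of norm at most $1/n$, so its norm is $O_P(n^{-1/2})$. Therefore

$$\frac1n\sum_i\chi(z_i)h(z_i)=O_P(n^{-1/6}),\qquad\text{whereas}\qquad\frac1n\sum_i\chi(z_i)e(z_i)=\frac{c_m}2+O_P(n^{-1/2}).$$

The vector $\mathbf Re$ has entries $e(z_i)-h(z_i)$, and $1/7<1/6$. By Cauchy–Schwarz, $n^{-1}\|\mathbf Re\|^2\ge c_m^2/16$ with probability tending to one. Thus $\|\widetilde\Delta_n\|_{H_a}\ge n^{-2/7-o(1)}$ with probability tending to one along the subsequence. Since $\|\Delta_n\|_{H_a}=O_P(n^{-1/2})$, we conclude that $\kappa_*\le2/7$. The remaining claims follow from Theorem 3.9. ∎
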